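\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\cS}{\mathcal S}\newcommand{\cG}{\mathcal G}\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}\newcommand{\cA}{\mathcal A}\newcommand{\cE}{\mathcal E}
\newcommand{\bH}{\mathbb H}\newcommand{\bY}{\mathbb Y}\newcommand{\bn}{\mathbf n}
\newcommand{\la}{\lambda}\newcommand{\La}{\Lambda}\newcommand{\si}{\sigma}
\newcommand{\vth}{\vartheta}\newcommand{\vep}{\varepsilon}\newcommand{\wt}{\widetilde}
\newcommand{\halmos}{\hfill$\Box$}
\begin{document}

{\huge Estimating a periodic signal in a diffusion\\ from its threshold crossings}
\vskip0.5cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} A diffusion carries an unknown periodic signal in its drift, and we only see whether it lies above or below a threshold. We prove that this one-bit record loses exactly a quarter of a derivative. The model is locally asymptotically normal (LAN), and its Fisher information is equivalent to the squared Sobolev norm of order $-1/4$. At high frequencies the information is explicit, with the universal constant $\Gamma(1/4)^4/(6\pi^2)$, and the score is obtained by replacing each excursion by a half-ellipse. We deduce efficient estimators for parametric families and the exact asymptotic minimax risk over Sobolev classes. In the Ornstein--Uhlenbeck case this risk is smallest at a unique positive noise level.
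{\bf MSC: 62M05, 62G20, 62F12, 60J60}
\vskip0.4cm

H\"opfner and Kutoyants [HK 10a] proved LAN for a periodic signal in the drift of a diffusion whose whole trajectory is recorded. Their Fisher information is a weighted $L^2$-norm, so all frequencies of the signal are equally visible. A comparator or a threshold detector records much less: it tells only when the trajectory is above some level. We ask how much of the signal can be recovered from such data, and how.

For independent noise, thresholding costs only a constant factor; see [KD 19] for the Gaussian factor $2/\pi$, [GWW 99] for the best noise level, and [M 00] for regression. For correlated noise the likelihood is hard to handle, and one often works with lower bounds on the information, as in [St 19]. For diffusions, Florens-Zmirou [F 91] uses crossings in a time homogeneous model, and Iacus and Negri [IN 03] estimate a constant signal from threshold data. In [IUY 09] and [Hu 26] the trajectory itself is seen on some region. To our knowledge, neither the information nor the optimal rate was known for a time varying signal seen through the sign of a diffusion.

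We determine both, for nonlinear drift and state dependent noise. The loss is not a constant factor. Over $n$ periods, the squared risk for a signal of smoothness $\beta$ is of order $n^{-4\beta/(4\beta+3)}$ instead of $n^{-2\beta/(2\beta+1)}$, and we find its exact constant. The reason is that an oscillation of frequency $\la$ is visible only while the diffusion is within a distance $\la^{-1/2}$ of the threshold.

A boundary layer of this width is known from the linear response of model neurons [BCFA 01]. Projecting a path onto its signs is the idea behind Az\'ema's martingale [AY 89]. Our blocks adapt the path segments of [HK 10b]. The statistical steps in section 3 use methods of Le Cam [LY 00], Birg\'e [Bi 83], Baraud [Ba 11], Pinsker [P 80] and Belitser and Levit [BL 95], with a local risk as in [DK 02]. The new work lies mainly in section 2.

\section*{1.~ Local asymptotic normality and minimax risk}

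We take the known period as the unit of time and consider
\begin{equation}\label{sde}
d\xi_t=[S(t)+b(\xi_t)]\,dt+\si(\xi_t)\,dW_t,\qquad \xi_0=x_0 .
\end{equation}
The coefficients $b,\si$, the point $x_0$ and a threshold $z$ are known. The observation is
$$Y_t=1_{\{\xi_t>z\}},\qquad 0\le t\le n .$$
Let $(\cG_t)$ be the right-continuous filtration of $Y$, let $Q^S$ be its law, and let $Q^S_n$ be the restriction to $\cG_n$. The signal belongs to the set $\cS$ of $1$-periodic functions which are bounded by $K$ and have total variation at most $K'$ over a period. Here $K'$ is arbitrary. We assume throughout
$$\mbox{$b$ is Lipschitz, \ $0<\inf\si\le\sup\si<\infty$, \ $\si'$ is bounded and Lipschitz,}\leqno{(H1)}$$
$$\limsup_{|y|\to\infty}\ \mathrm{sgn}(y)\,b(y)<-K .\leqno{(H2)}$$
Then the grid chain $(\xi_k)_k$ is positive Harris recurrent. Start it from its invariant law, and let $p_S(t)$ be the value at $z$ of the continuous density of $\xi_t$. Put
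$$\kappa=\frac{\Gamma(1/4)^4}{6\pi^2}=2.917\ldots,\qquad \iota_S(t)=\frac{\kappa\,p_S(t)}{\si(z)} .$$

Write $e_k(t)=e^{2\pi ikt}$ and $h=\sum\hat h_ke_k$. Let $\la_k=2\pi|k|$ for $k\ne0$ and $\la_0=1$, and let $D^\alpha$ multiply $\hat h_k$ by $\la_k^\alpha$. With $|\cdot|_2$ the norm of $L^2(0,1)$, let $\bH$ be the periodic Sobolev space with norm
$$\|h\|=|D^{-1/4}h|_2 .$$
We say that $h$ has frequencies above $\La$ if $\hat h_k=0$ whenever $\la_k<\La$.

{\bf 1.1 Theorem:} For $S\in\cS$ there are a symmetric bilinear form $I_S$ on $\bH$ and $\cG_n$-measurable variables $\Delta^S_n(h)$, linear in $h\in\bH$, with the following properties.

a) If $S_n\in\cS$ and $\sqrt n(S_n-S)\to h$ in $\bH$, then under $Q^S$
$$\log\frac{dQ_n^{S_n}}{dQ_n^S}=\Delta_n^S(h)-\frac12I_S(h,h)+o_P(1),\qquad \Delta^S_n(h)\Longrightarrow\mathcal N(0,I_S(h,h)).$$

b) There are $0<c<C<\infty$ with $c\|h\|^2\le I_S(h,h)\le C\|h\|^2$ for all $S\in\cS$ and $h\in\bH$.

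c) As $\La\to\infty$, uniformly in $S\in\cS$ and in $h$ with frequencies above $\La$,
$$I_S(h,h)=\int_0^1\iota_S(t)\,\big(D^{-1/4}h\big)^2(t)\,dt+o(\|h\|^2).$$

{\bf 1.1' Corollary:} Let $\Theta\subset\mathbb R^d$ be open and bounded. Let $\vth\mapsto S_\vth\in\cS$ be differentiable and bi-Lipschitz as a map into $\bH$, with partial derivatives $\dot S_i$. Then LAN holds at every $\vth$, with invertible information $I(\vth)=(I_{S_\vth}(\dot S_i,\dot S_j))_{i,j}$. There are $\cG_n$-measurable estimators such that, for every $\vth$,
$$\sqrt n(\vth_n^*-\vth)=I(\vth)^{-1}\big(\Delta_n^{S_\vth}(\dot S_i)\big)_i+o_P(1).$$
They are therefore efficient in the sense of H\'ajek and Le Cam.

Now let the shape of the signal be unknown. Fix $\beta\ge1$, $L>0$, and $S_0$ with $D^\beta S_0\in L^2$ and $\sup|S_0|<K$. Put
$$\mathcal U_\delta=\{S:\ \sup|S-S_0|\le\delta,\ |D^\beta(S-S_0)|_2^2\le L\},\qquad
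\mathcal R_n(\delta)=\inf_{S_n^*}\sup_{S\in\mathcal U_\delta}E_S|S_n^*-S|_2^2 ,$$
where the infimum runs over all $\cG_n$-measurable estimators.

{\bf 1.2 Theorem:} We have
$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}n^{\frac{4\beta}{4\beta+3}}\mathcal R_n(\delta)
=\lim_{\delta\downarrow0}\limsup_{n\to\infty}n^{\frac{4\beta}{4\beta+3}}\mathcal R_n(\delta)=\Pi(V(S_0)),$$
where
$$V(S)=\frac{\si(z)}{\kappa}\int_0^1\frac{dt}{p_S(t)},\qquad
\Pi(V)=\frac23\Big(\frac{(4\beta+3)L}{2}\Big)^{\frac3{4\beta+3}}\Big(\frac{2\beta V}{\pi(2\beta+3)}\Big)^{\frac{4\beta}{4\beta+3}}.$$

The estimators which prove the upper bound do not use $S_0$, apart from a bound on its Sobolev norm. They are built on the path $\cE$ which, on an interval $(g,g+\zeta)$ between two successive visits to $z$, equals
\begin{equation}\label{ell}
\cE_t=\pm\sqrt{\frac{8\,(t-g)(g+\zeta-t)}{\pi\zeta}} .
\end{equation}
The sign is that of $\xi-z$, and $\cE=0$ on $\{\xi=z\}$. This path depends on the data alone.

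{\bf 1.3 Example:} 1) Let $b(y)=-\gamma y$ with $\gamma>0$, and let $\si$ be constant. With $\bar S(t)=\int_0^\infty e^{-\gamma r}S(t-r)\,dr$,
$$V(S)=\frac{\si^2}{\kappa}\sqrt{\frac\pi\gamma}\int_0^1\exp\Big(\frac{\gamma\,(z-\bar S(t))^2}{\si^2}\Big)dt .$$
Unless $\bar S\equiv z$, this is strictly convex in $\si^2$ and tends to infinity as $\si\to0$ and as $\si\to\infty$. So exactly one noise level minimizes the asymptotic minimax risk, and it does not depend on $\beta$ or $L$. This is stochastic resonance for the best possible estimator.

2) A pulse with edges of the form $t_+^\alpha$, as in [HK 10a, example 1.3], has its derivative in $\bH$ exactly when $\alpha>1/4$. For such $\alpha$ its phase is a regular parameter, whereas full observation requires $\alpha>1/2$. For a square wave, $\|S(\cdot-\vep)-S\|^2\asymp\vep^{3/2}$. By lemma 3.1 and (\ref{infn}) below, its phase can be estimated at rate $n^{-2/3}$ and not faster. The rate under full observation is $1/n$ [HK 10b].

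\section*{2.~ Proofs}

Constants $c,C>0$ may change from line to line and are uniform over $\cS$. In $L^2$ the set $\cS$ is convex and compact, so $|\cdot|_2$ and $\|\cdot\|$ define the same topology on it. We may enlarge $K'$, and $K$ slightly, without losing $(H2)$.

We use the local estimates for heat equations with bounded lower order coefficients [Li 96, Ch.\ VI, VII]. On a smaller cylinder, a solution lies in every parabolic Sobolev space $W^{1,2}_q$, $q<\infty$. There the solution and its gradient are bounded by a constant times its $L^1$-norm on the larger cylinder. This holds up to a flat side on which the solution vanishes. It\^o's formula applies to such functions [Kr 80, Ch.\ 2.10].

{\bf 2.1 Excursions and blocks:} The process $X_t=\int_z^{\xi_t}dy/\si(y)$ satisfies
$$dX_t=B(t,X_t)\,dt+dW_t,\qquad B(t,x)=S(t)a(x)+B_0(x),$$
where $a$ and $B_0$ are $1/\si$ and $b/\si-\si'/2$ in the new coordinate. The functions $a,1/a,a',a''$ are bounded, $|B|+|B_x|\le C(1+|x|)$, and $\mathrm{sgn}(x)B\le C$. Put $a_0=a(0)$ and $\cL=\frac12\partial_x^2+B\partial_x$.

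Take $S$ right-continuous. For a path which starts from $0$ at time $g$ and is followed up to time $t$, the density $Z$ with respect to Brownian motion is given by
$$\log Z=\int_0^{X_t}B(t,x)\,dx-\int_{(g,t]}\Big(\int_0^{X_r}a\Big)dS(r)-\frac12\int_g^t(B^2+B_x)(r,X_r)\,dr .$$
If $t-g\le3$ and $X^*=\sup_{[g,t]}|X|$, then
\begin{equation}\label{gir}
-C(X^*+X^{*2}+t-g)\ \le\ \log Z\ \le\ C(X^*+t-g).
\end{equation}

Almost surely $Y$ determines the zero set of $X$. It thus gives the {\em mark} of each excursion: its starting time $g$, its length $\zeta$ and its sign. Let $\ell$ be the occupation density of $X$ at $0$. Let $\bn$ be It\^o's measure for Brownian motion, so that $\bn(\zeta\in du)=(2\pi u^3)^{-1/2}du$ [RY 91, Ch.\ XII]. Write $E^\circ$ for the Brownian expectation given the mark. With $Z$ taken over the whole excursion, put
$$\bar Z=E^\circ Z,\qquad \bn^S_g=Z\cdot\bn,\qquad N^S=\int_0^1\bn_g^S\,dg,\qquad N^\circ=\int_0^1\bn\,dg .$$
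Since $\log Z$ is additive over excursions, the excursions of $X$ are independent given their marks, with density $Z/\bar Z$ relative to the Brownian ones. By the compensation formula and Girsanov's theorem, a sum $\sum F$ over excursions has compensator $\int\bn_g^S[F]\,d\ell_g$.

Let $k_S(s,t,x)$ be the density of $X_t$ given $X_s=0$. We need three bounds.

(F1) For $0<t-s\le1$ we have $k_S(s,t,x)\le C(t-s)^{-1/2}$ and $k_S(s,t,0)\ge c(t-s)^{-1/2}$. Moreover $k_S(s,t,0)$ is jointly continuous in $(S,s,t)$.

(F2) $|\bar Z-1|\le C(\sqrt\zeta\wedge1)$ and $\bar Z\le Ce^{-c\zeta}$, and $\bar Z\ge c$ for $\zeta\le3$.

(F3) For $G(t,x)\ge0$ periodic in $t$,
$$N^S\!\int_g^{g+\zeta}\!G(r,X_r)\,dr\le C\!\int_0^1\!\!\int G\,e^{-c|x|}dx\,dt,\qquad
N^S\!\int_{g+(\zeta\wedge1)}^{g+\zeta}\!G(r,X_r)\,dr\le C\!\int_0^1\!\!\int G\,|x|\,dx\,dt .$$

For bounded durations these follow by averaging $Z$ over Brownian and Bessel bridges and using (\ref{gir}). In particular the density of $X_{g+u}$ on $\{\zeta>u\}$ is at most $C|x|u^{-3/2}e^{-x^2/2u+C|x|}$ for $u\le1$. For longer durations, $(H2)$ makes $e^{c|y|}$ a Lyapunov function for (\ref{sde}), so that $\bn_g^S[e^{c|X_{g+u}|};\zeta>u]\le Ce^{-cu}$ for $u\ge\frac12$. Apply the local estimates to the forward equation. For $u\ge1$ they bound the same density by $C|x|e^{-cu-c|x|}$ and its flux at $0$ by $Ce^{-cu}$. This completes (F2) and (F3).

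Let $\varrho_0$ be the first zero of $X$, and $\varrho_{j+1}$ the first zero after $\varrho_j+1$. The {\em block} $\bY_j$ consists of the phase $s_j=\varrho_j\bmod1$ and the path of $Y$ on $[\varrho_j,\varrho_{j+1}]$. Given the past, its law depends only on $s_j$. Decompose according to the excursion straddling $\varrho_0+1$. By (F1) and (F2), the conditional density of $\varrho_1-\varrho_0-1$ is of order $y^{-1/2}$ for $y\le1$, and at most $Ce^{-cy}$ for $y\ge1$. Hence the phase chain has a one-step density bounded below and a two-step density bounded above. Doeblin's theorem gives:

(F4) The invariant density satisfies $c\le\pi_S\le C$. For $j\ge2$ the density of $s_j$ given $s_0$ is $\pi_S\cdot(1+O(e^{-cj}))$. If $\tau_S$ is the stationary mean length of a block, then $E_S(\varrho_J-J\tau_S)^2\le CJ$ for $J\ge1$.

By Girsanov's theorem the block laws are continuous in $S$ in total variation, uniformly in the phase. So $\tau_S$ and $\pi_S\in L^1$ are continuous in $S$.

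Write $E_{S,\nu}$ for one block whose phase has a density $\nu\le C$, extended periodically. Its mean local time at phase $t$ has density
$$w_{S,\nu}(t)=\int_{t-1}^t\nu(s)\,k_S(s,t,0)\,ds .$$
By (F1) these functions are bounded and equicontinuous. In the uniform norm they depend continuously on $(S,\nu)\in\cS\times L^1$, and they are bounded below if $\nu$ is. Computing the long-run local time per period in two ways gives
\begin{equation}\label{palm}
w_{S,\pi_S}=\tau_S\,\si(z)\,p_S .
\end{equation}

For smooth $G$ we define, on one excursion,
$$M(G)=\int G(r,X_r)a(X_r)\,dW_r,\qquad M^\circ(G)=\int G(r,X_r)\,dX_r ,$$
$$m_S(G)=E^\circ[ZM(G)]/\bar Z,\qquad m^\circ(G)=E^\circ M^\circ(G).$$
By It\^o's formula, $M$ and $M^\circ$ are ordinary time integrals. The It\^o isometry and Burkholder's inequality hold under $\bn^S_g$: start the integral when $|X|$ reaches $\eta$, and let $\eta\to0$.

The mean of a Brownian excursion is (\ref{ell}), so $m^\circ(h)=\int h\,d\cE$ for a function $h$ of time. Poisson's integral for the Bessel function $J_1$ gives
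\begin{equation}\label{bessel}
m^\circ(e_k)=\mp\, i\,e_k(g+\zeta/2)\,\sqrt{2\pi\zeta}\;J_1(\pi k\zeta).
\end{equation}
The Weber--Schafheitlin integral [W 44, 13.41] gives
$$2\sqrt\pi\int_0^\infty J_1(y)^2\,\frac{dy}{\sqrt y}=\frac{\sqrt2\,\pi\,\Gamma(5/4)}{\Gamma(3/4)^2\,\Gamma(7/4)}=\kappa .$$
Parseval's identity in $g$ therefore yields, for trigonometric polynomials $h$,
\begin{equation}\label{pars}
N^\circ[m^\circ(h)^2]=\kappa\sum_{k\ne0}\la_k^{-1/2}|\hat h_k|^2,\qquad
N^\circ[\zeta^{1/4}m^\circ(h)^2]\le C\sum_k\la_k^{-3/4}|\hat h_k|^2 .
\end{equation}

The central estimate says that at high frequencies the dynamics drop out.

{\bf 2.2 Lemma:} If a trigonometric polynomial $h$ has frequencies above $\La\ge2\pi$, then
$$N^S\big[(m_S(h)-a_0m^\circ(h))^2\big]\le C\La^{-1/6}\|h\|^2 .$$

{\bf Proof:} Take a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. For $1\le R\le\sqrt\La$ put
$$\delta_k=R\la_k^{-1/2},\qquad h^R(t,x)=\sum\hat h_k\,e_k(t)\,\chi(x/\delta_k).$$
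All $\delta_k$ that occur are at most $1$.

1) We first show that little is learned away from the threshold:
\begin{equation}\label{far}
N^S[m_S(h-h^R)^2]+N^\circ[m^\circ(h-h^R)^2]\le CR^{-3}\|h\|^2 .
\end{equation}
Fix $g$. Let $F$ be a bounded function of the mark which vanishes unless $\zeta$ lies in a compact subset of $(0,\infty)$. Let $u(r,x)$ be the expectation of $F$ given that the excursion is at $x\ne0$ at time $r$. Then $(\partial_r+\cL)u=0$. Along the excursion, $v=u_x$ satisfies $dv=-B_xv\,dr+v_x\,dW$. The local estimates give $|v|\le C\sup|F|\,(|x|^{-1}+|x|)$. As $u(r,X_r)$ is a martingale with terminal value $F$,
$$\bn_g^S\int v^2dr\le\bn^S_g[F^2],\qquad \bn_g^S[F\,M(h-h^R)]=\bn_g^S\int(h-h^R)\,a\,v\,dr .$$

Put $\rho(x)=|x|/(1+x^2)$ and $\phi(x)=\rho((|x|-\eta)_+)^2$. The process $\phi v^2$ is bounded and vanishes near both ends of the excursion. Its drift is
$$\phi v_x^2+2\phi'vv_x+(\cL\phi-2B_x\phi)v^2\ \ge\ \tfrac12\phi v_x^2-Cv^2 .$$
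Taking expectations and letting $\eta\to0$, we get $\bn^S_g\int\rho^2v_x^2\,dr\le C\,\bn_g^S[F^2]$.

Next let
$$U(t,x)=a(x)\sum\frac{\hat h_k}{2\pi ik}\,e_k(t)\,\big(1-\chi(x/\delta_k)\big).$$
This function vanishes near $x=0$, and $U_t=(h-h^R)a$. It\^o's formula for $Uv$ gives
$$\bn_g^S\int U_tv\,dr=-\bn_g^S\int\big[(\cL U-B_xU)v+U_xv_x\big]dr .$$
The functions $F$ are dense among square integrable functions of the mark. By Cauchy--Schwarz,
$$\bn^S_g[m_S(h-h^R)^2]\le C\,\bn^S_g\int\big[U_{xx}^2+(1+x^2)(U_x^2+U^2)+U_x^2/\rho^2\big](r,X_r)\,dr .$$
Integrate over $g$, use (F3), and apply Parseval's identity in $t$. The $k$-th mode contributes at most $C|\hat h_k|^2\la_k^{-2}\delta_k^{-3}=CR^{-3}\la_k^{-1/2}|\hat h_k|^2$.

For Brownian motion the same argument applies with $a=1$ and $B=0$. The occupation measure is then Lebesgue measure, and only $U_{xx}$ and $U_x/\rho$ occur, both supported in $|x|\le2$. This proves (\ref{far}).

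2) Near the threshold we compare with Brownian motion. A subscript $1$ will mean that a quantity is stopped at time $g+(\zeta\wedge1)$. Put
$$\Xi=C\,(X_1^*+\zeta\wedge1)\,e^{CX_1^*},\qquad \epsilon=\sum|\hat h_k|^2\delta_k^{3/2}\le R^{3/2}\La^{-1/4}\|h\|^2 .$$
By (\ref{gir}), for $C$ large, $\Xi$ dominates $|Z_1-1|$, $\zeta\wedge1$ and $(\zeta\wedge1)Z_1$. Also $\bn[\Xi^2]<\infty$, and $E^\circ\Xi^2\le C\zeta$ for $\zeta\le1$.

The time which a Brownian excursion spends in $[-2\delta,2\delta]$ has second $\bn$-moment $C\delta^3$, by scaling and Kac's moment formula. Burkholder's inequality then gives $\bn|M_1^\circ(e_k\chi(\cdot/\delta_k))|^4\le C\delta_k^3$. Since $\Xi$ does not depend on $g$, Parseval's identity in $g$ and Cauchy--Schwarz under $\bn$ yield
\begin{equation}\label{xi}
N^\circ\Big[\Xi\,\Big(M_1^\circ(h^R)^2+\int_g^{g+(\zeta\wedge1)}(h^R)^2dr\Big)\Big]\le C\epsilon .
\end{equation}
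We now pass from $M(h^R)$ to $a_0M^\circ(h^R)1_{\{\zeta\le1\}}$ in three moves. Each has squared $L^2(N^S)$-norm at most $C\epsilon$.
\begin{itemize}
\item For $M-M_1$, use the isometry and the second bound in (F3).
\item We have $M_1-a_0M_1^\circ=\int h^R(a-a_0)\,dW-a_0\int h^RB\,dr$, both integrals being stopped. For the first, use (F3) and $|a-a_0|\le C|x|$. For the second, use Cauchy--Schwarz in $r$ and (\ref{xi}).
\item For $M_1^\circ1_{\{\zeta>1\}}$, use (\ref{xi}).
\end{itemize}
Finally, for $\zeta\le1$,
$$\big(E^\circ[ZM^\circ]/\bar Z-E^\circ M^\circ\big)^2=\big(E^\circ[(Z-\bar Z)M^\circ]/\bar Z\big)^2\le C\zeta\,E^\circ[(M^\circ)^2].$$
Conditioning on the mark and using (\ref{xi}) once more, we obtain
$$N^S\big[(m_S(h^R)-a_0m^\circ(h^R)1_{\{\zeta\le1\}})^2\big]\le C\epsilon .$$

3) On functions of the mark, $N^S\le CN^\circ$ by (F2). By (\ref{pars}), $N^\circ[m^\circ(h)^2;\zeta>1]\le C\La^{-1/4}\|h\|^2$. The total error is thus at most $C(R^{-3}+R^{3/2}\La^{-1/4})\|h\|^2$. Take $R=\La^{1/18}$.\halmos

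For one block, define the score (for $h\in L^2$) and the half-ellipse statistic (for trigonometric polynomials $f$) by
$$\Delta(h)=E_S\Big[\int_{\varrho_0}^{\varrho_1}h\,a\,dW\ \Big|\ \bY_0\Big],\qquad \Sigma(f)=\int_{\varrho_0}^{\varrho_1}f\,d\cE .$$
For every starting phase, $E\Delta(h)^2\le C|h|_2^2$. Write $\langle f,h\rangle_w=\int_0^1w\,D^{-1/4}f\,D^{-1/4}h\,dt$.

{\bf 2.3 Lemma:} Let $E=E_{S,\nu}$ and $w=w_{S,\nu}$. Then $E\Delta(h)^2\le C\|h\|^2$ and $E\Sigma(f)^2\le C\|f\|^2$. If $f$ has frequencies above $\La\to\infty$, then uniformly in $S$, $\nu\le C$, $f$ and $h$,
\begin{align*}
E\Delta(f)^2&=\kappa a_0^2\langle f,f\rangle_w+o(\|f\|^2),\qquad E\Sigma(f)^2=\kappa\langle f,f\rangle_w+o(\|f\|^2),\\
E[\Sigma(f)\Delta(h)]&=\kappa a_0\langle f,h\rangle_w+o(\|f\|\,\|h\|).
\end{align*}

{\bf Proof:} By density we may take $h$ to be a trigonometric polynomial.

1) We have $\Delta(h)=\sum m_S(h)$ and $\Sigma(f)=\sum m^\circ(f)$, the sums running over the excursions of the block. The first sum has compensator zero, because the sum of the $M(h)$ is a martingale in the local time scale. The second has compensator $\int\omega\,d\ell$, where by symmetry $\omega(g)=\bn[(\bar Z-1)m^\circ(f)]$. By (F2), $\bn[(\bar Z-1)^2\zeta^{-1/4}]\le C$. Kac's formula, (F1) and (\ref{pars}) give
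$$E\Big(\int\omega\,d\ell\Big)^2\le C|\omega|_2^2\le C\,N^\circ[\zeta^{1/4}m^\circ(f)^2]\le C\sum\la_k^{-3/4}|\hat f_k|^2 .$$
This is $O(\|f\|^2)$ in general and $o(\|f\|^2)$ at high frequencies. The compensated sums of two functions $F,F'$ of the mark have covariance $N^S[w(g)FF']$. The two upper bounds now follow from (\ref{pars}) and lemma 2.2, with the $L^2$-bound for the constant mode.

2) Let $f$ and $h$ both have high frequencies. By lemma 2.2, (F2) and (\ref{pars}), we may replace $m_S$ by $a_0m^\circ$ and $N^S$ by $N^\circ$. It remains to see that
$$N^\circ[w\,m^\circ(f)m^\circ(h)]=\kappa\langle f,h\rangle_w+o(\|f\|\,\|h\|).$$
Both forms are bounded by $C\sup|w|\,\|f\|\|h\|$, and the functions $w$ are equicontinuous. So it suffices to treat $w=e_l$ for fixed $l$. Then only the modes $k$ and $k+l$ interact. By (\ref{bessel}), scaling and dominated convergence,
$$N^\circ\big[e_l\,m^\circ(e_k)\,\overline{m^\circ(e_{k+l})}\big]\sim\kappa\la_k^{-1/2}\qquad(|k|\to\infty).$$
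This proves the claim.

3) Let $h$ have only frequencies below a fixed $\La_1$. Writing $M(h)$ as a time integral shows that $|m_S(h)|\le C(\La_1)\|h\|\zeta$ for $\zeta\le1$. Hence $N^S[\zeta^{-1/4}m_S(h)^2]\le C(\La_1)\|h\|^2$. By Cauchy--Schwarz and (\ref{pars}), $N^S[w\,m^\circ(f)m_S(h)]=o(\|f\|\|h\|)$ as $\La\to\infty$. The same holds for $\langle f,h\rangle_w$, by equicontinuity of $w$. For general $h$, split it at a large $\La_1$ and combine this with step 2).\halmos

Let $q_S$ be the density of a block relative to a Brownian block, the phase being uniform under both laws. Let $\cH_s(S,S')$ be the $L^2$-distance of $\sqrt{q_S}$ and $\sqrt{q_{S'}}$ given the phase $s$, and let $\cH^2=\int_0^1\cH_s^2\,ds$. By lemma 2.3, the operators $\cA_Sh=\sqrt{q_S}\,\Delta(h)$ extend to $\bH$ and are uniformly bounded there.

Put $h=S'-S$ and $S^{(\theta)}=S+\theta h$. Differentiate the Girsanov density in $\theta$ and condition on the block. For $F$ with bounded second moments along the segment, this gives
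\begin{equation}\label{seg}
\sqrt{q_{S'}}-\sqrt{q_S}=\frac12\int_0^1\cA_{S^{(\theta)}}h\,d\theta,\qquad
E_{S',\nu}F-E_{S,\nu}F=\int_0^1E_{S^{(\theta)},\nu}[F\Delta(h)]\,d\theta .
\end{equation}
In particular $\cH_s(S,S')\le C|h|_2$ for all $s$.

{\bf 2.4 Lemma:} For $S,S'\in\cS$ we have $c\|S-S'\|\le\cH(S,S')\le C\|S-S'\|$.

{\bf Proof:} The upper bound follows from (\ref{seg}). For the lower bound we treat low and high frequencies separately.

1) Fix $s<t\le s+1$ and let $u(r,x)=P_S(X_t>0\mid X_r=x)$, $v=u_x$. The linear growth of $B$ gives $|u-1_{\{x>0\}}|\le Ce^{-cx^2/(t-r)}$. The local estimates, applied to $u$ and then to $v$, give
$$|v|+\sqrt{t-r}\,|v_x|\le C(t-r)^{-1/2}e^{-cx^2/(t-r)} .$$
Start $X$ from $0$ at time $s$, and put $\psi(r)=E_{S'}[(av)(r,X_r)]$. By It\^o's formula,
$$P_{S'}(X_t>0)-P_S(X_t>0)=\int_s^th(r)\psi(r)\,dr .$$
The left side is at most $\cH_s$ in modulus. Applying It\^o's formula again, with $\cL'$ the generator for $S'$,
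$$\psi'(r)=E_{S'}\big[(\cL'a-aB_x)v+(a'+ha^2)v_x\big].$$
So $|\psi'(r)|\le C(r-s)^{-1/2}(t-r)^{-1/2}$ by (F1). As $r\uparrow t$, the probability density $v(r,\cdot)$ concentrates at $0$. Hence $\psi(t-)=a_0k_{S'}(s,t,0)\ge c(t-s)^{-1/2}$.

With $H(r)=\int_s^rh$, integration by parts gives
$$|H(t)|\le C\sqrt{t-s}\,\Big(\cH_s+\sup_{[s,t]}|H|\Big).$$
So there is $\delta_0>0$ such that $|\int_s^{s+\delta}h|\le C\cH_s$ for all $s$ and all $\delta\le\delta_0$. Take the $k$-th Fourier coefficient in $s$, with $\delta=\delta_0\wedge\la_k^{-1}$. This gives $|\hat h_k|\le C\la_k\cH$.

2) Let $f$ have frequencies above $\La$, and let $\nu=1$. By Cauchy--Schwarz and lemma 2.3,
$$|E_{S',1}\Sigma(f)-E_{S,1}\Sigma(f)|\le C\cH\|f\| .$$
By (\ref{seg}) and lemma 2.3, this difference equals $\kappa a_0\langle f,h\rangle_{\bar w}+o(\|f\|\|h\|)$, where $\bar w=\int_0^1w_{S^{(\theta)},1}\,d\theta\ge c$. Let $f$ tend to the part $h^+$ of $h$ with frequencies above $\La$. We get
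$$c\|h^+\|\le C\cH+C\|h-h^+\|+o(1)\|h\| ,$$
with $c,C$ independent of $\La$. Fix $\La$ so large that the last term can be absorbed. Then step 1) bounds $\|h-h^+\|$ by $C\cH$.\halmos

{\bf 2.5 Proof of theorem 1.1:} Define
$$I_S(h,h)=\tau_S^{-1}E_{S,\pi_S}\Delta(h)^2,\qquad \Delta_n^S(h)=n^{-1/2}\sum_{j\ge2,\ \varrho_{j+1}\le n}\Delta_j(h),$$
where $\Delta_j$ is the score of the block $\bY_j$. Part c) and the upper bound in b) follow from lemma 2.3 and (\ref{palm}), since $a_0=1/\si(z)$.

1) The map $S\mapsto\cA_Sh$ is continuous for each $h\in\bH$. By uniform boundedness it is enough to check this for trigonometric polynomials. Let $S_j\to S$. Write $Z_j$ for the density of the path of $X$ on a block, and $M_j$ for $\int ha\,dW$ under $S_j$.

The variables $Z_j$, $Z_jM_j$, $Z_jM_j^2$ converge in probability under the Brownian law. They also converge in $L^1$, by Scheff\'e's lemma and because $E_{S_j}M_j^4$ is bounded. Now $\cA_{S_j}h=E[Z_jM_j|\bY_0]/E[Z_j|\bY_0]^{1/2}$, with Brownian expectations, and its square is at most $E[Z_jM_j^2|\bY_0]$. So it converges in $L^2$.

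Under the hypothesis of a), formula (\ref{seg}) now gives
\begin{equation}\label{dqm}
\sqrt n\,\big(\sqrt{q_{S_n}}-\sqrt{q_S}\big)\longrightarrow\tfrac12\cA_Sh\qquad\mbox{in }L^2 .
\end{equation}
Take $S_n=S+n^{-1/2}h$ with $h$ a trigonometric polynomial. Then lemma 2.4 and $\pi_S\ge c$ give the lower bound in b).

2) Return to a general sequence $S_n$ as in a). As $|S_n-S|_2\to0$, the likelihood ratio up to time $\varrho_2$ tends to $1$. For $j\ge2$ let $U_j=\sqrt{q_{S_n}/q_S}(\bY_j)-1$. Its conditional mean given the past is $-\frac12\cH_{s_j}^2(S,S_n)$. By (\ref{dqm}) and (F4),
$$\sum_{2\le j\le Cn}E_S\big(U_j-\Delta_j(h)/(2\sqrt n)\big)^2\to0 .$$
Let $J\sim n/\tau_S$. Expand $2\log(1+U_j)$ and use the ergodic theorem. The log-likelihood ratio at time $\varrho_J$ equals
$$n^{-1/2}\sum_{2\le j<J}\Delta_j(h)-\tfrac12I_S(h,h)+o_P(1).$$
The first term is asymptotically $\mathcal N(0,I_S(h,h))$ by the martingale central limit theorem.

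3) Put $J^\pm=\lfloor n/\tau_S\pm n^{3/4}\rfloor$. By (F4), $\varrho_{J^-}\le n\le\varrho_{J^+}$ with probability tending to one. The likelihood ratios at these two stopping times differ by $o_P(1)$. Their common limit law has mean one, so their difference tends to zero in $L^1$. By Doob's inequality, the likelihood ratio at time $n$ differs from them by $o_P(1)$. Doob's inequality also shows that the score sum in step 2) is $\Delta_n^S(h)+o_P(1)$. This proves a).\halmos

We also record a bound on the Fisher information $I_{n,S}$ of $Q_n^S$. For every $\vep>0$,
\begin{equation}\label{infn}
I_{n,S}(h,h)\le(1+\vep)\,n\,I_S(h,h)+C_\vep|h|_2^2 .
\end{equation}
To see this, extend the observation to the end of the last block begun by time $n$. This can only increase the information, and it involves at most $n+1$ blocks. By (F4), the blocks with $2\le j<(1+\vep)n/\tau_S$ contribute at most $((1+\vep)n+C)I_S(h,h)$. Every other piece contributes at most $C|h|_2^2$, given that it occurs. Blocks with larger index occur with probability $O(1/n)$, again by (F4).

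\section*{3.~ An estimator sequence built on half-ellipses}

We first select a preliminary estimator by pairwise tests, and then correct it with the statistics $\Sigma$.

{\bf 3.1 Lemma:} For every finite set $\mathcal F\subset\cS$ there is an estimator $\wt S\in\mathcal F$, based on the first $J$ blocks, such that for all $S\in\cS$, $S'\in\mathcal F$ and $x>0$,
$$P_S(\|\wt S-S'\|>x)\le Ce^{CJ\|S-S'\|^2}\sum_{S''\in\mathcal F:\ \|S''-S'\|>x}e^{-cJ\|S''-S'\|^2}.$$

{\bf Proof:} Let $\psi=(q_{S''}-q_{S'})/(q_{S''}+q_{S'})$. Say that $S''$ beats $S'$ if $\sum_{j<J}\psi(\bY_j)\ge0$. Let $r(S')$ be the largest distance from $S'$ to a point which beats it, and let $\wt S$ minimize $r$. Of any two points one beats the other, so $\|\wt S-S'\|\le r(S')$. It remains to bound the probability that a given $S''$ beats $S'$.

Condition on the phase $s$. Put $A(s)=\cH_s^2(S,S')$ and $A'(s)=\cH_s^2(S',S'')$, and let $T=\int(q_{S''}-q_{S'})^2/(q_{S''}+q_{S'})\ge A'$. Then $E_{S'}\psi=-T/2$ and $E_{S'}\psi^2\le T$. Since $|\psi|\le1$, Cauchy--Schwarz gives
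$$E_S\psi\le-T/4+5A,\qquad E_S\psi^2\le2T+2A,\qquad\mbox{hence}\quad E_Se^{\psi/16}\le e^{A-A'/128}.$$
So $\exp\sum_j(\psi(\bY_j)/16+A'(s_j)/128-A(s_j))$ has mean at most one. By H\"older's inequality,
$$P_S(S''\mbox{ beats }S')^3\le E_Se^{-\sum A'(s_j)/128}\;E_Se^{\sum A(s_j)} .$$
The lower bound on the phase kernel bounds the first factor by $Ce^{-cJ\int A'}$. For the second, separate even and odd $j$, and use $A\le2$ and the bounded two-step density. This gives the bound $Ce^{CJ\int A}$. Lemma 2.4 completes the proof.\halmos

{\bf 3.2 Proof of corollary 1.1':} LAN and invertibility follow from theorem 1.1 a) and b). Apply lemma 3.1 to the image of $\Theta\cap n^{-1/2}\mathbb Z^d$, with $J=\lfloor cn\rfloor$ and $c$ small. These blocks are complete by time $n$ with probability tending to one. The resulting grid-valued estimator is $\sqrt n$-consistent.

In a model which is LAN at every point with invertible information, Le Cam's quadratic interpolation of the log-likelihood transforms any such estimator into one with the stated expansion [LY 00, Ch.\ 6.3].\halmos

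For theorem 1.2 write $r_n=n^{-4\beta/(4\beta+3)}$. Given $V$ and $L$, define $\La$ and Pinsker's weights $\alpha_k$ by
\begin{equation}\label{band}
\La^{2\beta+3/2}=\frac{\pi nL(\beta+\frac32)(2\beta+\frac32)}{\beta V},\qquad \alpha_k=\big(1-(\la_k/\La)^\beta\big)_+ .
\end{equation}
Approximating sums by integrals, we have
\begin{equation}\label{sums}
\frac Vn\sum_k\la_k^{1/2}\alpha_k(1-\alpha_k)\sim L\La^{-2\beta},\qquad
\frac Vn\sum_k\la_k^{1/2}\alpha_k\sim\Pi(V)\,r_n .
\end{equation}

{\bf 3.3 Proof of theorem 1.2, upper bound:} Fix a small $\vep>0$. For $\delta$ small and $K'$ large, $\mathcal U_\delta$ lies in $\mathcal K=\{\sup|S|\le K,\ |D^\beta S|_2\le K'\}$, and $\mathcal K\subset\cS$ because $\beta\ge1$.

1) As a subset of a Sobolev ball, $\mathcal K$ has metric entropy $O(x^{-4/(4\beta+1)})$ at radius $x$ in $\bH$. Put $x_n=n^{-(4\beta+1)/(8\beta+6)}$. Apply lemma 3.1 to an $x_n$-net and the first $\lfloor\vep n\rfloor$ blocks. Outside an event of probability $O(1/n)$, the error $h=S-\wt S$ satisfies $\|h\|\le C_\vep x_n$. We argue conditionally on these blocks and off this event. All $o(\cdot)$ below are uniform in $S\in\mathcal U_\delta$. Note that $|h|_2=o(1)$.

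2) Define $\La$ and $\alpha_k$ by (\ref{band}) with $V=V(\wt S)$. Then $\La^{1/2}x_n^2\asymp r_n$. Let $\phi$ be the Fej\'er mean of order $\lfloor\log n\rfloor$ of $1/w_{\wt S,\pi_{\wt S}}$. Skip two blocks and take the next $J=\lfloor(1-C_0\vep)n/\tau_{\wt S}\rfloor$ blocks, where $C_0=1+\sup_{\cS}\tau_S$. For $\La/\log n\le\la_k\le\La$ put
$$f_k=\frac{D^{1/4}(\phi\,e_{-k})}{\kappa a_0},\qquad
T_k=\frac1J\sum_j\Big(\Sigma_j(f_k)-E_{\wt S}[\Sigma_j(f_k)\mid s_j]\Big),$$
where $\Sigma_j$ is $\Sigma$ evaluated on the $j$-th block.

Let $y_k$ be the Fourier coefficients of $\wt S$. Our estimator has coefficients $y_k$ for $\la_k<\La/\log n$, coefficients $\alpha_k(y_k+\la_k^{1/4}T_k)$ in the band above, and zero beyond $\La$. We project it onto the $L^2$-ball of radius $K$. If the blocks are not complete by time $n$, we use $0$ instead. By (F4) this has probability $O(1/n)$. The exceptional events therefore contribute $o(r_n)$ to the risk.

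3) Put $\Phi_k(s)=(E_S-E_{\wt S})[\Sigma(f_k)\mid s]$. Then
$$T_k=\int\Phi_k\,\pi_S\,ds+T_k'+T_k'',$$
where $T_k'$ is the average of $\Phi_k(s_j)-\int\Phi_k\pi_S$, and $T_k''$ is an average of martingale differences.

The functions $\phi\,w_{S^{(\theta)},\pi_S}$ tend to $1$ uniformly, for $S^{(\theta)}$ on the segment from $\wt S$ to $S$. Apply (\ref{seg}) and lemma 2.3 to $f=\sum u_kf_k$ with $\sum|u_k|^2=1$. Taking the supremum over $(u_k)$, we get
$$\sum_k\Big|\int\Phi_k\,\pi_S\,ds-\la_k^{-1/4}\hat h_k\Big|^2=o(\|h\|^2).$$
This error contributes $o(\La^{1/2}x_n^2)=o(r_n)$ to the risk.

By Cauchy--Schwarz and lemma 2.3, $|\Phi_k|_2\le C\sup_s\cH_s(S,\wt S)=o(1)$. So $E|T_k'|^2=o(1/n)$ by (F4), and these terms also contribute $o(r_n)$. Finally, by lemma 2.3, (F4) and (\ref{palm}),
$$E|T_k''|^2\le\frac{1+o(1)}{J\kappa a_0^2}\int_0^1\frac{dt}{w_{S,\pi_S}(t)}=(1+o(1))\frac{V(S)}{J\tau_S}\le(1+C\vep)\frac{V(S)}n .$$

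4) The frequencies below $\La/\log n$ contribute at most $(\La/\log n)^{1/2}\|h\|^2=o(r_n)$. The squared bias from the other frequencies is
$$\sum_{\la_k\ge\La/\log n}(1-\alpha_k)^2|\hat S_k|^2\le\La^{-2\beta}(L+o(1)),$$
because the Fourier tail of $D^\beta S_0$ tends to zero. By (\ref{sums}), the risk is at most
$$L\La^{-2\beta}+(1+C\vep)\frac{V(S)}n\sum_k\la_k^{1/2}\alpha_k^2+o(r_n)\ \le\ (1+C\vep)\,\Pi(V(S))\,r_n+o(r_n).$$
Let $\vep\to0$ and $\delta\to0$, and use the continuity of $V$.\halmos

{\bf 3.4 Proof of theorem 1.2, lower bound:} Fix $L'<L$ and a small $\vep>0$. Define $\La$ and $\alpha_k$ by (\ref{band}) with $V=V(S_0)$ and with $L'$ in place of $L$. Choose a real trigonometric polynomial $\phi$ with $|\phi^2\iota_{S_0}-1|\le\vep$. Let $b_k$ run through the real orthonormal trigonometric basis, restricted to $\vep\La\le\la_k\le(1-\vep)\La$. Consider the signals
$$S_0+h_\theta,\qquad h_\theta=D^{1/4}\Big(\phi\sum_k\theta_kb_k\Big).$$
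Fix a smooth compactly supported density with mean $0$, variance $1$ and Fisher information at most $1+\vep$. Let the $\theta_k$ be independent, with this density scaled to the variance
$$v_k=\frac{\alpha_k}{n(1-\alpha_k)} .$$

1) On the support of the prior, $|\theta_k|\le C_\vep n^{-1/2}$. Hence $|h_\theta|_2^2\le C_\vep r_n$, $\,|D^\beta h_\theta|_2\le C_\vep$, and $\sup|h_\theta|\le C_\vep\La^{1/2-\beta}\to0$. So all these signals lie in $\cS$, if $K'$ is large.

For fixed $\gamma$ and large $n$, $|D^\gamma(\phi b_k)|_2^2=(1+O(\vep))V\la_k^{2\gamma}$. By (\ref{sums}), the prior mean of $|D^\beta h_\theta|_2^2$ is at most $(1+C\vep)L'$. This is less than $L$ for small $\vep$. The variable is a quadratic form in $O(\La)$ independent standardized variables, with operator norm $O(1/\La)$. Its variance therefore tends to zero, and the prior probability of $\mathcal U_\delta$ tends to one.

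Project any estimator onto the closed convex hull of the signals in the support of the prior. This does not increase its loss at these signals, and the loss is then at most $C_\vep r_n$. Hence $\mathcal R_n(\delta)$ is at least the Bayes risk minus $o(r_n)$.

2) Use (\ref{infn}), theorem 1.1 c), the continuity of $\iota_S$ in $S$, and $\La^{1/2}=o(n)$. They show that the information matrix $\mathcal I(\theta)$ of the observation is at most $(1+C\vep)n$ times the identity, throughout the support.

The van Trees inequality [GL 95] states that the Bayes error matrix of any estimator of $\theta$ dominates $(E\,\mathcal I(\theta)+\mathcal I_0)^{-1}$, where $\mathcal I_0$ is the information matrix of the prior. The Bayes risk is therefore at least
$$(1-C\vep)\sum_k\frac{|D^{1/4}(\phi b_k)|_2^2}{n+1/v_k}\ \ge\ (1-C\vep)\,\frac Vn\sum_{\vep\La\le\la_k\le(1-\vep)\La}\la_k^{1/2}\alpha_k .$$
Use (\ref{sums}), and let $\vep\to0$ and $L'\uparrow L$.\halmos

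{\bf 3.5 Remark:} The estimator in [HK 10a, section 3] averages the observation over periods. Averaging $Y$ amounts to replacing each excursion by a rectangle instead of a half-ellipse. The rectangle contributes $\pm e_k(g+\zeta/2)\sin(\pi k\zeta)/(\pi k)$ to the $k$-th mode. Under $\bn$, its squared correlation with (\ref{bessel}) is
$$\frac{\big(\int_0^\infty y^{-1}J_1(y)\sin y\,dy\big)^2}{\int_0^\infty y^{-1/2}J_1(y)^2dy\ \int_0^\infty y^{-3/2}\sin^2y\,dy}=\frac2\kappa=0.685\ldots$$
In this sense plain averaging discards almost a third of the high frequency information in the crossings, whatever $b$, $\si$ and $z$ are.

\vskip0.6cm
{\Large\bf References}
\small

[AY 89] Az\'ema, J., Yor, M.: \'Etude d'une martingale remarquable. S\'em.\ Probab.\ XXIII, Lecture Notes in Math.\ {\bf 1372}, 88--130. Springer 1989.

[Ba 11] Baraud, Y.: Estimator selection with respect to Hellinger-type risks. Probab.\ Theory Relat.\ Fields {\bf 151}, 353--401 (2011).

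[BL 95] Belitser, E., Levit, B.: On minimax filtering over ellipsoids. Math.\ Methods Statist.\ {\bf 4}, 259--273 (1995).

[Bi 83] Birg\'e, L.: Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. Z.\ Wahrsch.\ Verw.\ Geb.\ {\bf 65}, 181--237 (1983).

[BCFA 01] Brunel, N., Chance, F., Fourcaud, N., Abbott, L.: Effects of synaptic noise and filtering on the frequency response of spiking neurons. Phys.\ Rev.\ Lett.\ {\bf 86}, 2186--2189 (2001).

[DK 02] Dalalyan, A., Kutoyants, Y.: Asymptotically efficient trend coefficient estimation for ergodic diffusion. Math.\ Methods Statist.\ {\bf 11}, 402--427 (2002).

[F 91] Florens-Zmirou, D.: Statistics on crossings of discretized diffusions and local time. Stoch.\ Proc.\ Appl.\ {\bf 39}, 139--151 (1991).

[GL 95] Gill, R., Levit, B.: Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. Bernoulli {\bf 1}, 59--79 (1995).

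[GWW 99] Greenwood, P., Ward, L., Wefelmeyer, W.: Statistical analysis of stochastic resonance in a simple setting. Phys.\ Rev.\ E {\bf 60}, 4687--4695 (1999).

[HK 10a] H\"opfner, R., Kutoyants, Y.: On LAN for parametrized continuous periodic signals in a time inhomogeneous diffusion. arXiv:1003.3546.

[HK 10b] H\"opfner, R., Kutoyants, Y.: Estimating discontinuous periodic signals in a time inhomogeneous diffusion. Stat.\ Inference Stoch.\ Process.\ {\bf 13}, 193--230 (2010).

[Hu 26] Huang, Y.: Nonparametric drift estimation for multidimensional stochastic differential equations under censoring. arXiv:2607.24088.

[IN 03] Iacus, S., Negri, I.: Estimating unobservable signal by Markovian noise induction. Stat.\ Methods Appl.\ {\bf 12}, 153--167 (2003).

[IUY 09] Iacus, S., Uchida, M., Yoshida, N.: Parametric estimation for partially hidden diffusion processes sampled at discrete times. Stoch.\ Proc.\ Appl.\ {\bf 119}, 1580--1600 (2009).

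[KD 19] Kipnis, A., Duchi, J.: Mean estimation from one-bit measurements. arXiv:1901.03403.

[Kr 80] Krylov, N.: Controlled diffusion processes. Springer 1980.

[LY 00] Le Cam, L., Yang, G.: Asymptotics in statistics. Some basic concepts. 2nd ed. Springer 2000.

[Li 96] Lieberman, G.: Second order parabolic differential equations. World Scientific 1996.

[M 00] M\"uller, U.: Nonparametric regression for threshold data. Canad.\ J.\ Statist.\ {\bf 28}, 301--310 (2000).

[P 80] Pinsker, M.: Optimal filtering of square-integrable signals in Gaussian noise. Probl.\ Inform.\ Transm.\ {\bf 16}, 120--133 (1980).

[RY 91] Revuz, D., Yor, M.: Continuous martingales and Brownian motion. Springer 1991.

[St 19] Stein, M.: Spectral power parameter estimation of random sources with binary sampled signals. arXiv:1910.12309.

[W 44] Watson, G.: A treatise on the theory of Bessel functions. 2nd ed. Cambridge 1944.

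\end{document}
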